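# The Worst-case Cost of Quantum Side Information for Strong Bilinear Two-source Extractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-source extractor of Dodis et al. is specified by a family of $n\times n$ binary matrices whose nonzero combinations have rank at least $n-r$. Miller, Sandfuchs and Ferradini proved that its classical error bound also holds against quantum product-type side information. We determine how far this result can be improved for strong extraction. First, for every family and every error below $1/29$, their output length is optimal up to $r+8$ bits, provided the second source is not required to be uniform. Second, classical and quantum security can differ drastically inside this window. For all sufficiently large $r\le n$, we construct families with error $2^{-\Omega(r)}$ against classical side information and error $1-2^{-\Omega(r)}$ against quantum side information, at the same min-entropies. Hence the worst-case ratio of the true quantum and classical errors is $2^{\Theta(r)}$, and making a classically secure instance quantum-proof costs $\Theta(r)$ output bits in the worst case.

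## 1 Introduction

A two-source extractor turns two independent weak sources into one almost uniform string. Among the simplest examples are the bilinear maps of Dodis, Elbaz, Oliveira and Raz [DEOR04], which output the bits $(A_ix_1)\cdot x_2$ for fixed binary matrices $A_1,\dots,A_m$. Their analysis depends on the matrices only through the *rank deficiency* $r$, the largest corank of a nonzero linear combination.

In cryptographic applications the output must also be hidden from an adversary with quantum side information. Kasher and Kempe [KK10] proved this for the extractor of [DEOR04] with reduced output length. Arnon-Friedman, Portmann and Scholz [AFPS16] gave a reduction for all two-source extractors, under which the error grows from $\varepsilon$ to about $\sqrt{2^m\varepsilon}$. Miller, Sandfuchs and Ferradini [MSF25] then showed that the classical bound of [DEOR04] holds unchanged against quantum product-type side information. Their theorem equates two *upper bounds*. It leaves open whether the common bound is tight, and whether the true classical and quantum errors of a given instance agree.

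The limitations we know of do not settle these questions. The inner product fails when the two min-entropies sum to $n$ (see [SFR25, Remark 4.5]), and every extractor loses $2\log\frac1\varepsilon-O(1)$ bits of entropy [RT00]. Gavinsky et al. [GKKRW07] used hidden matching [BJK04] to build a seeded extractor that is not quantum-proof. That extractor is not linear in its seed, and its classical error is only polynomially small in $m$. Hidden matching also gives separations for two sources in models with entanglement [SFR25, Appendix D], [CBW26]. Those attacks lie outside the product model.

### 1.1 Overview of results

All statements concern extractors that are strong in the first source. We write $k_1,k_2$ for the min-entropies, and take them to be integers with $k_2<n$.

| Side information | Families | Result | Proof/source |
|---|---|---|---|
| Quantum product-type | all | error $\le\varepsilon$ if $m\le k_1+k_2-n-r-2\log\frac1\varepsilon+2$ | [MSF25] |
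| None | all | error $\le\varepsilon<\frac1{29}$ requires $m\le k_1+k_2-n-2\log\frac1\varepsilon+10$ | Corollary 4.2 |
| Classical Markov model | those of Theorem 1.2 | error $2^{-\Omega(r)}$ with $m\ge k_1+k_2-n-r$ | Corollary 4.10 |
| Quantum product-type | the same | error $1-2^{-\Omega(r)}$ at the same $k_1,k_2,m$ | Corollary 4.10 |

Our first result is a converse for every bilinear map.

**Theorem 1.1 (informal).** *For every family, the quantum error is at most $29\cdot2^{r/2}$ times the error without side information. If the latter is below $1/29$, then discarding $r+8$ output bits gives a quantum-proof extractor with the same error.*

The standard instances have $r\in\{0,1\}$. For them the bound of [MSF25] is optimal up to a constant factor. One might expect the dependence on $r$ in Theorem 1.1 to be an artefact, since $r$ enters the classical and quantum proofs in the same way. Our main result shows that it is necessary.

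**Theorem 1.2 (informal).** *For all sufficiently large $r\le n$, there are entropies $k_1,k_2$ and a family of rank deficiency at most $r$ with classical error $2^{-\Omega(r)}$ and quantum error $1-2^{-\Omega(r)}$. The attack survives any shortening of the output by a small constant times $r$ bits. If $r$ is at least a large constant times $\sqrt n$, then any $k_1\le n$ and $k_2\le n-r$ with $k_1+k_2\ge n+r$ can be prescribed.*

The formal statements are Corollary 4.2, Theorem 4.3 and Corollary 4.10. The constants in Theorem 1.2 are very small, and we do not optimize them.

As in [GKKRW07], the adversary learns parities along a matching from a phase state, and the classical analysis uses hypercontractivity. The new difficulty is to do everything with a bilinear map of nearly full rank. This takes three steps.

1. A linear function of a uniform seed cannot act as a sparse selector of edges. We instead mask every edge of an expander, so that its parity is exposed only for one rare value of the seed.
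2. The resulting string is not uniform and must be hashed, but seeded hashing would raise the degree to three. We instead add a bilinear mask that hides everything except a hash value.
3. Two further summands move the example to the prescribed entropies.

Lowering the degree by masking is in the spirit of randomizing polynomials [IK00]. Here, however, the masks belong to the weak source and can themselves be attacked.

### 1.2 Organization of the paper

Section 2 collects notation and tools, and Section 3 fixes the security model. Section 4 proves both results. Section 5 lists open questions. Appendix A contains a lemma on random matrices.

## 2 Preliminaries

| Notation | Description |
|---|---|
| $\log$ | Binary logarithm |
| $\delta(\rho,\sigma)$ | Trace distance |
| $\omega_m$ | Uniform state on $m$ bits |
| $\lvert P\rvert$ | Total mass of a function $P\ge0$ |
| $\widehat P(w)$ | $\sum_yP(y)(-1)^{w\cdot y}$ |
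| $\lVert f\rVert_p$ | $(\mathbb E\lvert f\rvert^p)^{1/p}$ for the uniform measure |

Expectations over lower-case variables are uniform. A function $P\ge0$ on a binary vector space $V$ is **$\Delta$-dense** if $|P|\le1$ and $P\le2^\Delta/|V|$ pointwise. Marginals of such a function are again $\Delta$-dense, and Parseval's identity gives

$$\sum_w\widehat P(w)^2\le2^\Delta|P|.\tag{1}$$

For an $m$-bit random variable $Z$ we use the standard bounds

$$\max_{s\ne0}\big(\mathbb E(-1)^{s\cdot Z}\big)^2\le4\,\delta(\rho_Z,\omega_m)^2\le\sum_{s\neq0}\big(\mathbb E(-1)^{s\cdot Z}\big)^2.\tag{2}$$

**Lemma 2.1 (Hypercontractivity [OD14, Chapters 9 and 10]).**

(a) *For $F:\mathbb F_2^N\to\mathbb R$ and $|\rho|\le1$,*
$$\mathbb E_{v,\tilde v}\,F(v)F(\tilde v)\prod_i\big(1+\rho(-1)^{v_i+\tilde v_i}\big)\le\|F\|_{1+|\rho|}^2.$$

(b) *Let $\Omega$ be a finite set, $1<p<2$, and $k_\rho(\mu,\tilde\mu)=1-\rho+\rho|\Omega|\,\mathbf 1[\mu=\tilde\mu]$. If $0\le\rho_e\le(p-1)|\Omega|^{1-2/p}$ for all $e$, then for $f,\tilde f:\Omega^L\to\mathbb R$,*
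$$\mathbb E_{\mu,\tilde\mu}\,f(\mu)\tilde f(\tilde\mu)\prod_{e=1}^Lk_{\rho_e}(\mu_e,\tilde\mu_e)\le\|f\|_p\|\tilde f\|_p.$$

Part (b) is the general $(p,2)$-hypercontractive inequality followed by Cauchy–Schwarz. Unequal $\rho_e$ are allowed because additional noise is a contraction in $L_2$.

We also use two further facts.

- A sum of $J$ independent uniform signs has expected absolute value at least $\sqrt{J/2}$ [Sza76]. By symmetry, the same holds after adding a constant.
- For every even $D\ge4$ and all large $N$, there is a simple $D$-regular graph on $N$ vertices whose second eigenvalue is at most $3\sqrt D$ [Fri08].

## 3 Security model and the $\mathrm{deor}_{\mathcal A}$-extractor

**Definition 3.1.** Let $\mathcal A=(A_1,\dots,A_m)$ be $n\times n$ matrices over $\mathbb F_2$, and put $A_s=\sum_is_iA_i$. Define
$$\mathrm{deor}_{\mathcal A}(x_1,x_2)=\big((A_ix_1)\cdot x_2\big)_{i=1}^m,\qquad r(\mathcal A)=n-\min_{s\ne0}\operatorname{rank}A_s.$$

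**Definition 3.2.** Let $Z=\mathrm{deor}_{\mathcal A}(X_1,X_2)$. The quantum error $\varepsilon_{\rm qu}(k_1,k_2)$ is the supremum of
$$\delta(\rho_{ZX_1C_1C_2},\,\omega_m\otimes\rho_{X_1C_1C_2})$$
over all products of cq-states $\rho_{X_1C_1}\otimes\rho_{X_2C_2}$ with $H_{\min}(X_i|C_i)\ge k_i$. The error $\varepsilon_{\rm cl}(k_1,k_2)$ is the same supremum with trivial $C_1$ and $C_2$.

**Theorem 3.3 ([MSF25]).** *For every family,*
$$\varepsilon_{\rm qu}(k_1,k_2)\le\tfrac12\cdot2^{(n+r(\mathcal A)+m-k_1-k_2)/2}.$$

If $X_2$ has distribution $P$ and $X_1=x_1$ is fixed, then $\mathbb E(-1)^{s\cdot Z}=\widehat P(A_sx_1)$. We combine this identity with (2) throughout.

## 4 Limits on the security of the extractor

We first prove the converse. We then state the separation, develop its two main components, and assemble them.

### 4.1 A converse for every family

**Theorem 4.1.** *For every family $\mathcal A$ and all integers $0\le k_1\le n$ and $0\le k_2<n$,*
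$$\varepsilon_{\rm cl}(k_1,k_2)\ge\tfrac1{29}\min\big\{1,\,2^{(n+m-k_1-k_2)/2}\big\}.$$

*Proof.* Put $j=\max\{n-k_2,\,k_1-m\}$, so that $1\le j\le n$. Put $K=2^{j+k_2-n}=\max\{1,2^{k_1+k_2-n-m}\}$. Let $U\subseteq\mathbb F_2^n$ be a uniformly random $j$-dimensional subspace. Call $x_1$ *bad* if $A_sx_1\in U$ for some $s\ne0$.

If $s\mapsto A_sx_1$ is not injective, then $x_1$ is always bad. Otherwise, let $T$ count the nonzero $s$ with $A_sx_1\in U$. Its mean is
$$\nu=\frac{(2^m-1)(2^j-1)}{2^n-1}\ge2^{k_1-n-2}.$$
The events that two distinct nonzero vectors lie in $U$ are non-positively correlated, so $\mathbb ET^2\le\nu+\nu^2$. Hence
$$\Pr[T>0]\ge\frac{\nu}{1+\nu}\ge\frac{2^{k_1-n}}5.$$
Fix $U$ with at least $2^{k_1}/5$ bad strings. Let $X_1$ be uniform on $2^{k_1}$ strings, at least a fifth of which are bad.

The space $U^\perp$ has $2^j\ge2K$ cosets. Choose $K$ disjoint pairs of cosets uniformly at random, and then one random coset from each pair. Let $P$ be uniform on the union of the chosen cosets, which has $2^{k_2}$ elements.

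For nonzero $w\in U$, the character $(-1)^{w\cdot y}$ is constant on each coset and equals $1$ on half of the cosets. The number $J$ of pairs on which it takes both values therefore has mean at least $K/2$. It follows that
$$\mathbb E|\widehat P(w)|\ge\frac{\mathbb E\sqrt{J/2}}K\ge\frac{\mathbb EJ}{K\sqrt{2K}}\ge\frac1{\sqrt{8K}}.$$
The final bound is trivial for $w=0$. By (2), the error averaged over the choice of $P$ is at least $\frac15\cdot\frac12\cdot(8K)^{-1/2}\ge K^{-1/2}/29$. ∎

**Corollary 4.2.** *Let $k_1,k_2$ be as in Theorem 4.1, and let $r=r(\mathcal A)$. Then $\varepsilon_{\rm qu}\le29\cdot2^{r/2}\varepsilon_{\rm cl}$. If $\varepsilon_{\rm cl}\le\varepsilon<1/29$, then*
$$m\le k_1+k_2-n-2\log\tfrac1\varepsilon+10.$$
*If in addition $m>r+8$, then discarding $r+8$ output bits gives quantum error at most $\varepsilon$.*

*Proof.* Put $\beta=2^{(n+m-k_1-k_2)/2}$. Theorem 3.3 gives $\varepsilon_{\rm qu}\le2^{r/2}\min\{1,\beta\}$, which proves the first claim. If $\varepsilon_{\rm cl}\le\varepsilon<1/29$, then $\beta\le29\varepsilon$, which proves the second. Discarding matrices does not increase the rank deficiency, so the shortened extractor has quantum error at most $\beta/32\le\varepsilon$. ∎

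### 4.2 The separation and its parameters

**Theorem 4.3.** *For every integer $\Lambda\ge2$ there is $c>0$ with the following property. Let $n,r,a,b$ be non-negative integers with $a+b+r\le n$ and $r\ge1/c$. Assume that $a=b=0$ or that $r\ge\sqrt n/c$.*

*Then there are an integer $q\in[cr,r/\Lambda]$, depending only on $\Lambda$ and $r$, and a family $\mathcal A$ with*
$$r(\mathcal A)\le r,\qquad\max\{2cr,\;n-a-b-r\}\le m\le n,$$
*such that*

1. $\varepsilon_{\rm cl}(n-a-cr,\;n-b-\Lambda q)\le2^{-cr}$,
2. $\varepsilon_{\rm qu}(n-a,\;n-b-q)\ge1-2^{-cr}$.

*The attack in item 2 uses $q$ qubits of side information on $X_2$ and none on $X_1$. Its bound remains valid if the output is replaced by any function of it that is at least $m-cr$ bits long.*

Thus $q$ qubits do more harm than a loss of $\Lambda q$ bits of min-entropy.

All lengths in the first two components are multiples of one large integer $\tau$, which will be $\Theta(r)$. For a power of two $\kappa\ge32$ and an integer $g$, put
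$$t=200\tau,\qquad N=\kappa t,\qquad q=t\log(4\kappa),\qquad\Delta=\Lambda q,\qquad\eta=\frac{\tau}{12\Delta},$$
$$D=2^{g-2},\qquad L=\frac{DN}2,\qquad\ell=L-\frac N8-10\tau.$$
Choose first $\kappa$ and then $g$ so large that
$$\frac{\Delta^2}N\le\frac\tau6,\qquad\frac N{\sqrt D}\le\frac\tau6,\qquad\eta\,2^{\eta(g-1)}\ge1.\tag{3}$$
The first condition can be met because $\log^2(4\kappa)/\kappa\to0$. The numbers $\kappa$, $\eta$ and $g$ depend only on $\Lambda$, as do all implicit constants below. From (3) we get
$$\Delta\le N,\qquad10N\le\ell\le L\le2\ell.\tag{4}$$

### 4.3 A bilinear hidden matching

Fix a simple $D$-regular graph on $\{1,\dots,N\}$ with second eigenvalue at most $3\sqrt D$. It has $L$ edges.

A seed $x$ consists of a vector $x_e\in\mathbb F_2^g$ for every edge $e$. A string $y=(v,\mu)$ consists of vertex labels $v\in\mathbb F_2^N$ and a mask $\mu_e\in\mathbb F_2^{g-1}$ for every edge. Let $\mathcal Y$ be the space of these strings. For $e=\{i,j\}$, put
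$$y_e=(v_i+v_j,\;\mu_e),\qquad(B_xy)_e=x_e\cdot y_e.$$
The map $(x,y)\mapsto B_xy\in\mathbb F_2^L$ is bilinear.

Call $e$ *null* if $x_e=0$, and *open* if $x_e=(1,0,\dots,0)$. An open edge outputs the unmasked parity $v_i+v_j$. Call $x$ **typical** if

- the number of null edges is within $\tau$ of $N/8$,
- there are at most $N/4$ open edges, and
- the open edges contain a matching of size $N/20$.

**Lemma 4.4.** *A uniform $x$ is typical with probability $1-2^{-\Omega(\tau)}$. For typical $x$, we have $|\ker B_x^T|\le2^{N/2}$.*

*Proof.* The numbers of null and of open edges both have mean $2^{-g}L=N/8$. The open edges that meet no other open edge form a matching, of expected size at least $\frac N8(1-2D2^{-g})=N/16$. Changing one $x_e$ changes each count, and the size of a largest open matching, by at most one. Since $L=O(\tau)$, McDiarmid's inequality gives the first claim.

If $e$ is neither null nor open, then row $e$ of $B_x$ involves a mask bit that occurs in no other row. So every vector in $\ker B_x^T$ is supported on null and open edges. There are at most $N/2$ of these. ∎

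The next lemma says that a classical adversary learns almost nothing about $B_xy$ beyond the null edges.

**Lemma 4.5.** *For every $\Delta$-dense $P$ on $\mathcal Y$,*
$$\mathbb E_x\Big[\mathbf 1[x\text{ typical}]\sum_{u\in\mathbb F_2^L}\widehat P(B_x^Tu)^2\Big]\le2^{N/8+2\tau}|P|.$$

*Proof.* The vector $B_x^Tu$ does not depend on the entries of $u$ at null edges. So the left side is at most $2^{N/8+\tau}\Sigma$, where $\Sigma$ is the average over all $x$ of the sum over those $u$ that vanish on null edges. It suffices to show that $\Sigma\le2^\tau|P|$.

Put $f=|\mathcal Y|P$. Expanding the square, summing over $u$ and averaging over each $x_e$ gives
$$\Sigma=\mathbb E_{y,\tilde y}\,f(y)f(\tilde y)\prod_e\big(1-2^{-g}+\mathbf 1[y_e=\tilde y_e]\big).$$

*The masks.* Fix $v,\tilde v$ and put $\sigma_i=(-1)^{v_i+\tilde v_i}$. With $\Omega=\mathbb F_2^{g-1}$, the factor belonging to $e=\{i,j\}$ equals
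$$(1+2^{-g}\sigma_i\sigma_j)\,k_{\rho_e}(\mu_e,\tilde\mu_e),$$
where $\rho_e=0$ if $\sigma_i\sigma_j=-1$, and $\rho_e=2^{1-g}/(1+2^{-g})$ otherwise. By (3),
$$\rho_e\le|\Omega|^{-1}\le\eta|\Omega|^{1-2/(1+\eta)}.$$
Put $F(v)=\|f(v,\cdot)\|_{1+\eta}$. Lemma 2.1(b) yields
$$\Sigma\le\mathbb E_{v,\tilde v}\,F(v)F(\tilde v)\exp\Big(2^{-g}\sum_{e=\{i,j\}}\sigma_i\sigma_j\Big).$$

*The graph.* Let $\bar\sigma=\frac1N\sum_i\sigma_i$. The eigenvalue bound gives
$$2^{-g}\sum_{e=\{i,j\}}\sigma_i\sigma_j\le\frac N8\Big(\bar\sigma^2+\frac3{\sqrt D}\Big)\le\frac{N\bar\sigma^2}8+\frac\tau6.$$
Let $\theta$ range over the $N+1$ possible values of $\bar\sigma$. The term $\theta=\bar\sigma$ gives the first inequality below, and $\cosh z\le e^{z^2/2}$ gives the second:
$$e^{N\bar\sigma^2/8}\le\sum_\theta e^{-N\theta^2/8}\prod_ie^{\theta\sigma_i/4}\le\sum_\theta e^{-3N\theta^2/32}\prod_i\big(1+\tanh(\theta/4)\,\sigma_i\big).$$

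*The vertex labels.* For each $\theta$, put $p=1+\eta+|\theta|/4\le2$. By Lemma 2.1(a) and monotonicity of norms,
$$\mathbb E_{v,\tilde v}\,F(v)F(\tilde v)\prod_i\big(1+\tanh(\theta/4)\,\sigma_i\big)\le\|F\|_p^2\le\|f\|_p^2.$$
Since $f\le2^\Delta$ and $\mathbb Ef=|P|\le1$,
$$\|f\|_p^2\le\big(2^{\Delta(p-1)}|P|\big)^{2/p}\le e^{2\eta\Delta+\Delta|\theta|/2}|P|.$$
Now $2\eta\Delta=\tau/6$, and
$$\frac{\Delta|\theta|}2-\frac{3N\theta^2}{32}\le\frac{2\Delta^2}{3N}\le\frac\tau6.$$
Therefore $\Sigma\le(N+1)e^{\tau/2}|P|$, which is at most $2^\tau|P|$ for large $\tau$. ∎

The classical gain from the vertex labels is of second order, namely $\Delta^2/N$. A quantum adversary obtains a gain of first order. Define
$$|\psi_v\rangle=\binom Nt^{-1/2}\sum_{S\subseteq\{1,\dots,N\},\ |S|=t}(-1)^{\sum_{i\in S}v_i}\,|S\rangle.$$
This state fits into $q$ qubits, because $\binom Nt\le(e\kappa)^t\le2^q$.

**Lemma 4.6.** *For every typical $x$ there is a measurement of $|\psi_v\rangle$ that, with probability $1-2^{-\Omega(\tau)}$, determines all but at most $\ell-7\tau$ coordinates of $B_xy$. The outcome shows which coordinates have been determined.*

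*Proof.* Fix a matching of $N/20$ open edges, and measure $|S\cap e|$ for every edge $e$ in it. Call $e$ *cut* if the outcome is $1$. For a cut edge $\{i,j\}$, the remaining state is an eigenvector of the operator exchanging $i$ and $j$, with eigenvalue $(-1)^{v_i+v_j}$. These operators commute. Measuring them reveals $(B_xy)_e$ for every cut edge.

The number of cut edges is distributed as for a uniformly random $t$-set $S$. Its mean is
$$\frac N{20}\cdot\frac{2t(N-t)}{N(N-1)}\ge20\tau\Big(1-\frac1\kappa\Big)\ge19\tau.$$
Replacing one element of $S$ changes this number by at most $2$. Expose the elements of $S$ one at a time. By Azuma's inequality, fewer than $18\tau$ edges are cut with probability at most $e^{-\tau^2/(8t)}=2^{-\Omega(\tau)}$.

In addition, at least $N/8-\tau$ null edges have output $0$. This leaves at most $L-N/8-17\tau=\ell-7\tau$ coordinates. ∎

### 4.4 Hashing by a bilinear mask

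Lemmas 4.5 and 4.6 suggest hashing $B_xy$ to $\ell$ bits. We obtain the same effect without raising the degree.

Let $Q=2^\ell$, let $d\ge3$ be odd, and put $m=d\ell$. Choose a basis of $\mathbb K=\mathbb F_{Q^d}$ over $\mathbb F_Q$ and a basis of $\mathbb F_Q$ over $\mathbb F_2$. These identify $\mathbb K$ with $\mathbb F_Q^d$ and with $\mathbb F_2^m$. Define
$$s\wedge h=s^Qh+sh^Q.$$
This symmetric $\mathbb F_2$-bilinear map is the polarization of the Gold function $h^{Q+1}$ [Gol68]. The following properties are well known.

**Lemma 4.7.** *For $h\ne0$, the map $s\mapsto s\wedge h$ has kernel $\mathbb F_Qh$, and hence rank $m-\ell$ over $\mathbb F_2$. A fixed $w^*\neq0$ lies in its image for at most a fraction $2^{-\ell}$ of all $h\in\mathbb K$.*

*Proof.* For $h\neq0$, we have $s\wedge h=h^{Q+1}\big((s/h)^Q+s/h\big)$. This identifies the kernel. It also shows that the image is $h^{Q+1}I$, where $I=\{z^Q+z:z\in\mathbb K\}$ has $Q^{d-1}$ elements.

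Since $Q^d-1\equiv-2\pmod{Q+1}$ and $Q+1$ is odd, the map $h\mapsto h^{Q+1}$ permutes $\mathbb K\setminus\{0\}$. So $w^*\in h^{Q+1}I$ for exactly $Q^{d-1}-1$ values of $h$. ∎

Let $\pi(s)$ denote the first $L$ bits of $s$. Call $(x,h)$ **good** if $x$ is typical and the first $\mathbb F_Q$-coordinate of $h$ is nonzero. In that case $\pi$ is injective on $\mathbb F_Qh$, because $L\ge\ell$. A uniform pair is good with probability $1-2^{-\Omega(\tau)}$.

**Lemma 4.8.** *For every $\Delta$-dense $R$ on $\mathcal Y\times\mathbb F_2^m$,*
$$\mathbb E_{x,h}\Big[\mathbf 1[(x,h)\text{ good}]\sum_{s\ne0}\widehat R\big(B_x^T\pi(s),\,s\wedge h\big)^2\Big]\le2^{1-8\tau}|R|.$$

*Proof.* First consider the terms with $s\wedge h=0$. For fixed $s\ne0$, this event has probability $2^{\ell-m}$ over $h$. Each $u\in\mathbb F_2^L$ has $2^{m-L}$ preimages under $\pi$. By Lemma 4.5, applied to the marginal of $R$ on $\mathcal Y$, these terms contribute at most
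$$2^{\ell-L}\cdot2^{N/8+2\tau}|R|=2^{-8\tau}|R|.$$

For the other terms, fix a typical $x$ and a frequency $(w,w^*)$ with $w^*\ne0$. The equation $s\wedge h=w^*$ is solvable with probability at most $2^{-\ell}$ over $h$, and its solutions then form a coset of $\mathbb F_Qh$. If $(x,h)$ is good, $\pi$ is injective on this coset. By Lemma 4.4, at most $2^{N/2}$ of its elements also satisfy $B_x^T\pi(s)=w$.

Thus $\widehat R(w,w^*)^2$ occurs with expected multiplicity at most $2^{N/2-\ell}$. By (1) and (4), these terms contribute at most $2^{N/2-\ell+\Delta}|R|\le2^{-8\tau}|R|$. ∎

### 4.5 Proof of the separation

Let $n,r,a,b$ be as in Theorem 4.3. Take $\tau$ to be the largest integer for which $(g+6)L\le r$. Then $\tau=\Theta(r)$. For small enough $c$, the number $\tau$ is as large as required above, and $\tau^2\ge n+4$ unless $a=b=0$.

Let $d$ be the largest odd integer such that
$$n_0:=n-a-b-gL-d\ell\ge2\ell.$$
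Since $n-a-b\ge gL+6\ell$, we have $d\ge3$. Also $n_0<4\ell$, so $m=d\ell\ge n-a-b-r$. The remaining bounds on $m$ and $q$ hold for small $c$, because $3\ell\le m\le n$, $q=\Theta(r)$ and $\Lambda q\le N\le r$.

The last two summands are supplied by the following lemma, which is proved in Appendix A.

**Lemma 4.9.** *There are matrices $G_s\in\mathbb F_2^{(a+2\ell)\times a}$ and $G'_s\in\mathbb F_2^{b\times b}$, depending linearly on $s\in\mathbb F_2^m$, such that:*

(a) *for all $s\ne0$, $\operatorname{rank}G_s\ge a-\tau$ and $\operatorname{rank}G'_s\ge b-\tau$;*

(b) *for every $w'$, at most $2^{m+1-3\ell/2}$ pairs of nonzero vectors $(s,x')$ satisfy $G_sx'=w'$.*

*Proof of Theorem 4.3.* Split the two $n$-bit inputs into blocks as follows, with lengths in parentheses.

| Input | Block 1 | Block 2 | Block 3 | Block 4 | Unused |
|---|---|---|---|---|---|
| $x_1$ | $x$ $(gL)$ | $h$ $(m)$ | $x'$ $(a)$ | $x''$ $(b)$ | $n_0$ bits |
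| $x_2$ | $y$ $(N+(g-1)L)$ | $y^*$ $(m)$ | $y'$ $(a+2\ell)$ | $y''$ $(b)$ | the rest |

The blocks of $x_2$ fit because $N\le L$ and $n_0\ge2\ell$. Define
$$A_sx_1=\big(B_x^T\pi(s),\;s\wedge h,\;G_sx',\;G'_sx'',\;0\big).$$
This expression is bilinear in $(s,x_1)$, so it defines a family $\mathcal A$.

**Rank.** The matrix $A_s$ is block diagonal. For $s\ne0$, Lemmas 4.7 and 4.9 give
$$\operatorname{rank}A_s\ge m-\ell+a+b-2\tau.\tag{5}$$
Hence $r(\mathcal A)\le gL+n_0+\ell+2\tau\le(g+6)L\le r$.

**Classical security.** Put $\lambda=cr$, where $c$ is small enough that $\lambda\le\tau$. Suppose that $H_{\min}(X_1)\ge n-a-\lambda$ and $H_{\min}(X_2)\ge n-b-\Delta$. Let $P$ be the distribution of $X_2$, and put
$$\chi(x_1)=\sum_{s\ne0}\widehat P(A_sx_1)^2.$$
By (2), the error conditioned on $X_1=x_1$ is at most $\frac12\sqrt{\chi(x_1)}$. We divide the strings $x_1$ into three classes.

*Class I: $x'\neq0$.* Fix $w$. By Lemma 4.9(b), at most $2^{m+1-3\ell/2}$ nonzero $s$ admit a solution of $A_sx_1=w$ in this class. By (5), each of them admits at most $2^{n-m+\ell-a-b+2\tau}$ solutions. Using (1) and (4),
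$$\begin{aligned}\mathbb E[\mathbf 1_{\rm I}\,\chi(X_1)]&\le2^{a+\lambda-n}\cdot2^{m+1-3\ell/2}\cdot2^{n-m+\ell-a-b+2\tau}\cdot2^{b+\Delta}\\&=2^{\lambda+\Delta+2\tau+1-\ell/2}\le2^{-\tau}.\end{aligned}$$

*Class II: $x'=0$ and $(x,h)$ is good.* On the subspace $x'=0$, the probabilities of $X_1$ are at most $2^\lambda$ times those of the uniform distribution on that subspace. For $s\ne0$ and uniform $x''$, the vector $G'_sx''$ takes each value with probability at most $2^{\tau-b}$.

Let $R_{y''}(y,y^*)$ be the probability that blocks 1, 2 and 4 of $X_2$ equal $(y,y^*,y'')$. Each $R_{y''}$ is $\Delta$-dense on $\mathcal Y\times\mathbb F_2^m$, and $\sum_{y''}|R_{y''}|=1$. Parseval's identity in block 4 reads
$$2^{-b}\sum_{w''}\widehat P(w,w^*,0,w'',0)^2=\sum_{y''}\widehat R_{y''}(w,w^*)^2.$$
Applying Lemma 4.8 to each $R_{y''}$ gives
$$\mathbb E[\mathbf 1_{\rm II}\,\chi(X_1)]\le2^{\lambda+\tau}\cdot2^{1-8\tau}\le2^{-\tau}.$$

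*Class III: $x'=0$ and $(x,h)$ is not good.* This class has probability at most $2^\lambda\cdot2^{-\Omega(\tau)}$.

By Jensen's inequality, the total error is at most
$$\tfrac12\sqrt{2^{1-\tau}}+2^{\lambda-\Omega(\tau)}.$$
This is at most $2^{-cr}$ for small enough $c$, which proves item 1.

**Quantum attack.** Let $X_1$ be uniform subject to $x'=0$. Independently, let $X_2$ be uniform subject to $y''=0$. Let $C_1$ be trivial, and let $C_2$ consist of $q$ qubits in the state $|\psi_v\rangle$. Then $H_{\min}(X_1)=n-a$. Since
$$2^{b-n}|\psi_v\rangle\langle\psi_v|\le2^{b+q-n}\omega_q,$$
we also have $H_{\min}(X_2|C_2)\ge n-b-q$.

Blocks 3 and 4 contribute nothing to the output. Hence
$$Z=(B_xy,\,0^{m-L})+W_hy^*,$$
where $W_h$ is the transpose of $s\mapsto s\wedge h$. For every $h$, this matrix has rank at most $m-\ell$.

The distinguisher holds $X_1$ and therefore knows $x$ and $W_h$. By Lemmas 4.4 and 4.6, with probability $1-2^{-\Omega(\tau)}$ it determines all but at most $\ell-7\tau$ coordinates of $B_xy$. Without looking at $Z$, it has then found an affine subspace that contains $Z$ and has dimension at most
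$$(\ell-7\tau)+(m-\ell)=m-7\tau.$$

It accepts if it has found such a subspace and the output register lies in it. It accepts the real state with probability $1-2^{-\Omega(\tau)}$, and the ideal state with probability at most $2^{-7\tau}$.

If the output is first mapped to $m'\ge m-cr$ bits, the distinguisher uses the image of the subspace instead. The ideal state is then accepted with probability at most $2^{m-7\tau-m'}\le2^{-6\tau}$. For small enough $c$, this proves item 2 and the final assertion. ∎

### 4.6 Extension to the Markov model

Item 1 of Theorem 4.3 has slack in both entropies. It therefore extends to classical side information $C$ for which $X_1\leftrightarrow C\leftrightarrow X_2$ is a Markov chain. This includes classical product-type side information.

**Corollary 4.10.** *There is an absolute constant $c>0$ such that the following holds for all integers $1/c\le r\le n$. There are integers $k_1\le n$ and $k_2<n$, and a family with $r(\mathcal A)\le r$ and $m\ge k_1+k_2-n-r$, whose $X_1$-strong error at $(k_1,k_2)$ is*

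- *at most $3\cdot2^{-cr}$ against classical side information in the Markov model, and*
- *at least $1-2^{-cr}$ against quantum product-type side information.*

*If $r\ge\sqrt n/c$, then any integers $k_1\le n$ and $k_2\le n-r$ with $k_1+k_2\ge n+r$ can be prescribed.*

*Proof.* By [AFPS16, Lemma 6], a $(k'_1,k'_2,\varepsilon)$ strong extractor is a $(k'_1+\log\frac1\varepsilon,\,k'_2+\log\frac1\varepsilon,\,3\varepsilon)$ strong extractor in the classical Markov model. Apply this to Theorem 4.3 with $\Lambda=2$ and $\varepsilon=2^{-cr}$. Since $cr\le q$, both claims hold at $(k_1,k_2)=(n-a,\,n-b-q)$.

For the first statement, take $a=b=0$. For the second, take $a=n-k_1$ and $b=n-k_2-q$. ∎

## 5 Conclusion

Consider $X_1$-strong bilinear extractors with rank deficiency at most $r$, where $r\le n$ is sufficiently large, and integer entropies with $k_2<n$. We have shown that the largest possible ratio $\varepsilon_{\rm qu}/\varepsilon_{\rm cl}$ is $2^{\Theta(r)}$. For classical error below $1/29$, discarding $r+8$ output bits always restores quantum security, and discarding $\Omega(r)$ bits is sometimes necessary. The bound of [MSF25] is thus essentially final when $r=O(1)$. For large $r$, a sharper classical analysis of a particular family need not carry over to quantum adversaries.

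The case $r=n$, $a=b=0$ also bears on the question, raised in [BFS17, AFPS16, MSF25], of whether the generic bound $\sqrt{2^m\varepsilon}$ can be improved. The factor $2^m$ cannot be replaced by $2^{o(m)}$, even for bilinear extractors. Our example does not determine the optimal exponent.

Two questions remain. The first is to find the constant in $2^{\Theta(r)}$, which we only place between a small $c>0$ and $1/2$. The second concerns weak extraction. Both of our attacks use the value of $X_1$, so they leave open whether a full-rank family can separate classical from quantum side information when $X_1$ stays hidden.

## Appendix A. Proof of Lemma 4.9

For $a=b=0$ there is nothing to prove. Otherwise $\tau^2\ge n+4$. Choose the linear maps $s\mapsto G_s$ and $s\mapsto G'_s$ uniformly at random.

*Part (a).* For $s\neq0$, the matrix $G_s$ is uniform. The space $\mathbb F_2^a$ has at most $4\cdot2^{\tau(a-\tau)}$ subspaces of dimension $\tau$. Each lies in $\ker G_s$ with probability at most $2^{-a\tau}$. Hence
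$$\Pr[\dim\ker G_s\ge\tau]\le4\cdot2^{-\tau^2},$$
and the same bound holds for $G'_s$. By a union bound, (a) fails with probability at most $8\cdot2^{m-\tau^2}\le1/2$.

*Part (b).* View $G$ as a uniformly random linear map from $\mathbb F_2^m\otimes\mathbb F_2^a$ to $\mathbb F_2^{a+2\ell}$. Distinct pairs of nonzero vectors $(s,x')$ give distinct tensors $s\otimes x'$. Fix $w'$, and let $T$ count those tensors that are mapped to $w'$.

Expand $\mathbb ET^\ell$ as a sum over $\ell$-tuples of tensors. Given the first $i<\ell$ entries, at most $2^\ell$ choices of the next entry lie in their span. Every other choice is mapped to $w'$ with conditional probability $2^{-a-2\ell}$. Since $m\ge3\ell$,
$$\mathbb ET^\ell\le\big(2^\ell+2^{m-2\ell}\big)^\ell\le\big(2^{m+1-2\ell}\big)^\ell.$$
Markov's inequality gives $\Pr[T>2^{m+1-3\ell/2}]\le2^{-\ell^2/2}$. There are at most $2^n$ choices of $w'$, and $\ell\ge2\tau$. So (b) fails with probability at most $2^{n-2\tau^2}<1/2$.

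Both parts therefore hold for some choice of the two maps. ∎
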